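# Han's Accuracy Criterion for Interior Proximal Subproblems Needs Two Newton Steps, and Two Suffice with a Suitable Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we count the Newton steps needed to meet the Euclidean relative error criterion of Han's hybrid generalized proximal point algorithm (Journal of Global Optimization 26 (2003) 125). The feasible set is a closed convex proper subset of $R^n$ with nonempty interior. The kernel is a fixed convex $C^2$ function whose gradient blows up at the boundary, and the regularization parameters lie in a compact subset of $(0,\infty)$. For every such kernel, a single Newton step fails at points arbitrarily close to the solution set of every convex $C^2$ program whose solution set is nonempty and bounded and whose gradient is nonzero there. On the other hand, for monotone mappings with locally Lipschitz Jacobian and small enough parameters, two steps suffice on bounded sets if the kernel is suitably chosen. On polyhedra the kernel can be an explicit Bregman function. We also obtain exact counts for power kernels and for the entropy near nondegenerate, strictly complementary vertex solutions. Finally, for such mappings that are paramonotone, three Newton steps per iteration with a suitable kernel and a small parameter give a convergent method on polyhedra without any correction step.

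**AMS subject classifications:** 90C30, 90C33, 65K05

**Key words:** Bregman functions; Inexact methods; Lower bounds; Newton's method; Proximal point algorithms; Variational inequalities

## 1. Introduction

Let $\Omega\subset R^n$ be closed and convex with nonempty interior, and let $F:R^n\to R^n$ be monotone. The variational inequality problem VIP$(F,\Omega)$ asks for a point $x^*\in\Omega$ with

$$\langle F(x^*),x-x^*\rangle\geqslant 0,\quad \forall x\in\Omega. \tag{1}$$

Generalized proximal point methods [1, 2, 5] reduce (1) to a sequence of systems of equations, by means of a convex function $h$ whose gradient blows up at the boundary of $\Omega$. These systems can be solved only approximately. Eckstein [5] allowed summable errors. Solodov and Svaiter [14] allowed relative errors, at the price of inverting $\nabla h$.

Han [6] proposed a test which avoids the inversion. Given $x=x^k\in\operatorname{int}\Omega$ and $c=c_k\in[\underline c,\bar c]\subset(0,\infty)$, put

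$$E(z)=F(z)+\nabla h(z)-\nabla h(x)+\frac1c(z-x). \tag{2}$$

A point $y$ is accepted if

$$y\in\operatorname{int}\Omega,\qquad c\|E(y)\|\leqslant\sigma\|y-x\|, \tag{3}$$

and $x^{k+1}$ is then obtained by a relaxed Euclidean projection step. The natural candidates for $y$ are the Newton iterates

$$z^0=x,\qquad z^{i+1}=z^i+d^i,\qquad d^i=-\nabla E(z^i)^{-1}E(z^i). \tag{4}$$

Following an argument of Solodov and Svaiter [13], Han showed that $z^1$ passes the test for suitable $c$ and $\sigma$, provided it is feasible and $\nabla F+\nabla^2h$ is Lipschitz continuous on $\operatorname{int}\Omega$ [6, Section 4]. This hypothesis makes $\nabla h$ bounded on bounded sets, so it is compatible with the blow-up of $\nabla h$ only if $\Omega=R^n$. It leaves open whether the conclusion holds in the presence of constraints for a well-chosen $h$, and how many steps are needed if it does not.

Later work on Newton steps in proximal and barrier methods treats constraints differently. Monteiro and Svaiter [9] keep them in the linearized subproblem, which is then an affine variational inequality. Monteiro, Sicre and Svaiter [8] and Tran-Dinh, Sun and Lu [17] follow paths defined by self-concordant barriers and measure errors in local norms. The work closest to ours is that of Laude [7]. For a Bregman augmented Lagrangian method, he chooses the step sizes so that a small number of Newton steps meets the criterion of [14]. None of these results bounds the number of steps for (3), since the local and Euclidean norms are not uniformly equivalent near the boundary. We know of no earlier lower bound that applies to all kernels.

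In this paper, we show that on every $\Omega\neq R^n$ the best possible number of steps is two. The main result is the lower bound (Theorem 3.3). It needs no separability, self-concordance or growth rate of the $C^2$ kernel $h$, and no regularity of the boundary. It applies to every convex $C^2$ program with a nonempty bounded solution set on which the gradient is nonzero. If $h$ extends continuously to $\Omega$, the residual after one step is not even $O(\|z^1-x\|^{1/2})$, and this exponent is sharp. The proof touches the objective from below by a test function of $\nabla h$. The device of touching is borrowed from the maximum principle for differential equations; see [3].

The paper proceeds as follows. Section 2 collects definitions and a known bound for scaled projections. Section 3 proves the lower bound, and Section 4 the matching upper bounds. Section 5 derives from them a convergent method for smooth paramonotone problems on polyhedra. Section 6 gives exact counts for the classical kernels, and Section 7 states the limits of the results.

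We write $\Omega^*$ for the solution set of (1), and assume $\Omega\neq R^n$ throughout. Norms are Euclidean. The letter $C$ denotes positive constants which may change from line to line, and $a\asymp b$ means $a/C\leqslant b\leqslant Ca$.

## 2. Preliminaries

A *kernel* on $\Omega$ is a convex $C^2$ function $h$ on $\operatorname{int}\Omega$ such that $\|\nabla h(y^k)\|\to\infty$ whenever $y^k$ tends to a boundary point. It is *finite* if it extends continuously to $\Omega$. Every $C^2$ Bregman function admitted in [6] is a finite kernel.

The lower semicontinuous extension $\bar h$ of a kernel, equal to $+\infty$ outside $\Omega$, has no subgradient at boundary points [12, Theorem 26.1]. For a finite kernel we write $D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$.

The upper bounds use the following assumption.

**A.** $F$ is monotone and differentiable, and $\nabla F$ is locally Lipschitz continuous.

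DEFINITION 2.1. We say that *$m$ Newton steps suffice for $h$* if the following holds. For every $F$ satisfying A, every bounded $X\subset\operatorname{int}\Omega$ and every $\sigma>0$, there is $c_0>0$ such that, for all $x\in X$ and $c\in(0,c_0]$, the points $z^1,\dots,z^m$ are interior and $y=z^m$ satisfies (3).

The set $X$ may come arbitrarily close to the boundary. By [6, inequality (20)], Han's iterates satisfy $\|x^k-x^*\|\leqslant\|x^0-x^*\|$ for $x^*\in\Omega^*$ as long as (3) holds. So if $m$ steps suffice and $\Omega^*\neq\emptyset$, one constant parameter serves for a whole run. We use nothing else from the convergence analysis of [6].

Polyhedra will be given by an irredundant system

$$\Omega=\{x: s_j(x):=\langle a_j,x\rangle-b_j\geqslant0,\ j=1,\dots,l\},$$

and $A$ denotes the matrix with rows $a_j^T$. Fix $\nu\geqslant0$ and define

$$h_q(x)=\sum_{j=1}^l\phi_q(s_j(x))+\frac\nu2\|x\|^2,\qquad
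\phi_q(s)=\begin{cases}-\dfrac{s^q}{q(1-q)},&0<q<1,\\[2mm] s\log s,&q=1.\end{cases} \tag{5}$$

As $s\downarrow0$, we have $\phi_q'(s)\to-\infty$ and $s\phi_q'(s)\to0$. The first limit shows that $\langle\nabla h_q(y^k),y^k-x\rangle\to\infty$ when $x$ is interior and $y^k$ tends to a boundary point. Hence $h_q$ is a finite kernel. The second shows that

$$D_{h_q}(u,y^k)\to0\quad\text{whenever } y^k\to u\in\Omega. \tag{6}$$

For $\nu>0$ the function $h_q$ is strongly convex and its gradient maps onto $R^n$, so it meets all the requirements of [6].

Since $\phi_q''(s)=s^{q-2}$, for $s>0$ and $\omega>-1$ we have

$$\phi_q'(s+s\omega)-\phi_q'(s)-\phi_q''(s)s\omega=s^{q-1}\zeta(\omega),\qquad \zeta(\omega)=\int_0^\omega\big((1+t)^{q-2}-1\big)\,dt. \tag{7}$$

On $[-1/2,1/2]$ we have $8/27\leqslant|\zeta''|\leqslant16$, and therefore

$$\omega^2/8\leqslant|\zeta(\omega)|\leqslant8\omega^2,\qquad|\omega|\leqslant1/2. \tag{8}$$

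LEMMA 2.2 (Dikin [4], Stewart [15], Todd [16]). *If $\tilde A$ has full column rank, then $\|(\tilde A^T\tilde\Lambda\tilde A)^{-1}\tilde A^T\tilde\Lambda\|$ is bounded over all positive diagonal matrices $\tilde\Lambda$.* □

LEMMA 2.3. *There is a constant $\chi$, depending only on $A$, with the following property. Let $\Lambda$ be positive diagonal, let $\langle Mv,v\rangle\geqslant0$ for all $v$, and let $c>0$ satisfy $c\|M\|\leqslant1$. Then $J=M+I/c+A^T\Lambda A$ satisfies*

$$\|J^{-1}\|\leqslant c,\qquad\|\Lambda AJ^{-1}\|\leqslant\chi,\qquad\|J^{-1}A^T\Lambda\|\leqslant\chi .$$

*Proof.* The first bound follows from $\langle Jv,v\rangle\geqslant\|v\|^2/c$. Let $J_0=J-M$. Apply Lemma 2.2 to the matrix obtained by stacking $A$ on $I$, with $\tilde\Lambda=\operatorname{diag}(\Lambda,I/c)$. This bounds $J_0^{-1}A^T\Lambda$ and its transpose $\Lambda AJ_0^{-1}$. Finally,

$$J^{-1}=J_0^{-1}(I-MJ^{-1})=(I-J^{-1}M)J_0^{-1},$$

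and both factors in parentheses have norm at most 2. □

## 3. The single Newton step and its failure

In this section, $h$ is an arbitrary kernel, and we assume the following.

**B.** $F=\nabla f$ for a convex $C^2$ function $f:R^n\to R$, the set $\Omega^*$ is nonempty and bounded, and $g:=F(x^*)\neq0$ for some $x^*\in\Omega^*$.

We normalize $f(x^*)=0$. Any other solution $z$ satisfies $0\leqslant\langle g,z-x^*\rangle\leqslant f(z)=0$. Thus $z$, like $x^*$, minimizes $f-\langle g,\cdot\rangle$ on $R^n$. Consequently $F=g$ on $\Omega^*$, and no solution is interior.

Fix $\hat x\in\operatorname{int}\Omega$ and put

$$\gamma=\tfrac12\langle g,\hat x-x^*\rangle>0,\qquad S=\{x\in\Omega:f(x)\leqslant\gamma\}.$$

The set $S$ is compact, because $f$ is convex and $\Omega^*$ is bounded. Hence $x\in S$ and $f(x)\to0$ imply $\operatorname{dist}(x,\Omega^*)\to0$ and $F(x)\to g$.

We reach the theorem through two lemmas. The first describes the central path.

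LEMMA 3.1. *For all large $T$ there is $\tilde x_T\in S\cap\operatorname{int}\Omega$ with $\nabla h(\tilde x_T)=-\frac T4F(\tilde x_T)$, such that the numbers $\varepsilon_T:=4f(\tilde x_T)$ are positive and tend to $0$. If $h$ is finite, then $T\varepsilon_T\to0$.*

*Proof.* Let $\tilde x_T$ minimize $\bar h+\frac T4f$ on $S$. For each $z\in S\cap\operatorname{int}\Omega$,

$$f(\tilde x_T)\leqslant f(z)+\frac4T\Big(h(z)-\min_S\bar h\Big).$$

Since $f(z)$ can be arbitrarily small, $f(\tilde x_T)\to0$. For large $T$ the constraint $f\leqslant\gamma$ is therefore inactive, and $-\frac T4F(\tilde x_T)\in\partial\bar h(\tilde x_T)$. It follows that $\tilde x_T$ is interior, and hence that $\varepsilon_T>0$.

If $h$ is finite, comparison with the points of $\Omega^*$ gives

$$0<\tfrac T4f(\tilde x_T)\leqslant\min_{\Omega^*}h-h(\tilde x_T).$$

The upper limit of the right side is at most $0$, since all cluster points of $\tilde x_T$ lie in $\Omega^*$. □

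Decompose each $u\in R^n$ as $u=-\tau(u)g+v(u)$ with $v(u)\perp g$. The maps $\tau$ and $v$ are linear. Let $x\in S\cap\operatorname{int}\Omega$ and $u=\nabla h(x)$. From $\langle g,x-x^*\rangle\leqslant f(x)\leqslant\gamma$ we get $\langle g,\hat x-x\rangle\geqslant\gamma$. Monotonicity of $\nabla h$ gives

$$\tau(u)\langle g,\hat x-x\rangle+\langle v(u)-\nabla h(\hat x),x-\hat x\rangle\geqslant0 .$$

As $S$ is bounded, there is a constant $K\geqslant1$ with

$$\tau(u)\geqslant-K(1+\|v(u)\|)\quad\text{for all }u\in\nabla h(S\cap\operatorname{int}\Omega). \tag{9}$$

With $t_+=\max\{t,0\}$, define the $C^1$ functions

$$\psi_T(u)=\frac{\varepsilon_T}{T^2}\Big((T-\tau(u))_+^2-4K^2\|v(u)\|^2\Big),\qquad\Phi_T(x)=f(x)-\psi_T(\nabla h(x)).$$

The reason for this choice is that, where it matters, $\psi_T$ has curvature of order $\varepsilon_T/T^2$ in the direction $g$. Its squared gradient has the smaller order $\varepsilon_T^2/T^2$.

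LEMMA 3.2. *For all large $T$, the function $\Phi_T$ attains its minimum over $S\cap\operatorname{int}\Omega$ at some point $x_T$. With $u_T=\nabla h(x_T)$ and $p_T=\nabla\psi_T(u_T)$,*

$$f(x_T)\leqslant16\varepsilon_T,\qquad\tau(u_T)\leqslant\frac T2,\qquad\|p_T\|\leqslant\frac{C\varepsilon_T}T,\qquad F(x_T)=\nabla^2h(x_T)p_T. \tag{10}$$

*Proof.* For $u=\nabla h(\tilde x_T)$, Lemma 3.1 gives $\tau(u)=T/4+o(T)$ and $v(u)=o(T)$. Thus

$$\Phi_T(\tilde x_T)=\Big(\frac14-\frac9{16}+o(1)\Big)\varepsilon_T .$$

So for large $T\geqslant K$ the set $Z=\{x\in S\cap\operatorname{int}\Omega:\Phi_T(x)\leqslant-\varepsilon_T/4\}$ is nonempty.

Let $x\in Z$ and $u=\nabla h(x)$. Since $f(x)\geqslant0$, we have $\psi_T(u)\geqslant\varepsilon_T/4$. Hence $T-\tau(u)\geqslant T/2$ and, by (9),

$$2K\|v(u)\|\leqslant T-\tau(u)\leqslant T+K+K\|v(u)\|.$$

It follows that $K\|v(u)\|\leqslant2T$ and $T-\tau(u)\leqslant4T$. These bounds give $f(x)\leqslant\psi_T(u)\leqslant16\varepsilon_T$ and $\|\nabla\psi_T(u)\|\leqslant C\varepsilon_T/T$.

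They also show that $\nabla h$ is bounded on $Z$. Since $h$ is a kernel, $Z$ has no limit point on the boundary of $\Omega$, so it is compact and the minimum is attained. For large $T$ we have $16\varepsilon_T<\gamma$, so the minimizer is interior to $S$. The equation $\nabla\Phi_T(x_T)=0$ is the last assertion. □

We can now prove the main result.

THEOREM 3.3. *Let $h$ be any kernel on $\Omega$ and let B hold. Let $0<\underline c\leqslant\bar c<\infty$ and $\sigma>0$ be arbitrary. For $\theta>0$, let $U_\theta$ be the set of $x\in\operatorname{int}\Omega$ for which no $c\in[\underline c,\bar c]$ gives*

$$z^1\in\operatorname{int}\Omega,\qquad c\|E(z^1)\|\leqslant\sigma\|z^1-x\|^\theta. \tag{11}$$

*Then*

1. *$U_1$ is open and its closure meets $\Omega^*$;*
2. *if $h$ is finite, the same is true of $U_{1/2}$.*

*Proof.* We show that $x_T$ belongs to these sets for large $T$. All estimates are uniform in $c\in[\underline c,\bar c]$. We drop the index $T$ and write $H=\nabla^2h(x)$, $B=\nabla F(x)+I/c$, $d=d^0$ and $y=x+d$. Then $\|B\|\leqslant C$ and $\langle Bw,w\rangle\geqslant\|w\|^2/\bar c$ for all $w$.

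First we bound the step. The Newton equation $(H+B)d=-F(x)$ and (10) give $H(d+p)=-Bd$. Since $H$ is positive semidefinite, $\langle Bd,d+p\rangle\leqslant0$. Hence

$$\|d\|\leqslant\bar c\,\|B\|\,\|p\|\leqslant C\varepsilon/T. \tag{12}$$

If $y\notin\operatorname{int}\Omega$, then (11) fails. Suppose that $y$ is interior. By (10) and (12), $y\in S$ for large $T$. Put

$$w=\nabla h(y)-\nabla h(x),\qquad\xi=w-Hd .$$

We claim that

$$\|\xi\|\geqslant\frac1{CT}. \tag{13}$$

In proving this we may assume $\|\xi\|\leqslant1/T$. Then $w=-F(x)-Bd+\xi=-g+o(1)$, so $\tau(w)\to1$ and $v(w)\to0$. Since $\tau(u)\leqslant T/2$, the function $\psi$ is a quadratic polynomial on the segment from $u$ to $u+w$. For large $T$,

$$\psi(u+w)-\psi(u)=\langle p,w\rangle+\frac\varepsilon{T^2}\big(\tau(w)^2-4K^2\|v(w)\|^2\big)\geqslant\langle p,w\rangle+\frac\varepsilon{2T^2}.$$

By (10), $\langle p,w\rangle=\langle F(x),d\rangle+\langle p,\xi\rangle$. Also $f(y)-f(x)\leqslant\langle F(x),d\rangle+C\|d\|^2$. As $x$ minimizes $\Phi$, we obtain

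$$0\leqslant\Phi(y)-\Phi(x)\leqslant C\|d\|^2-\langle p,\xi\rangle-\frac\varepsilon{2T^2}.$$

Together with (10) and (12), this gives

$$\frac\varepsilon{2T^2}\leqslant\frac{C\varepsilon^2}{T^2}+\frac{C\varepsilon}T\|\xi\| .$$

Since $\varepsilon\to0$, (13) follows.

Now $E(y)=\xi+F(y)-F(x)-Bd+d/c$, so $\|E(y)-\xi\|\leqslant C\varepsilon/T$. Thus $\|E(y)\|\geqslant1/(CT)$ for large $T$. We have $d\neq0$ because $F(x)\neq0$, and (12) yields

$$\frac{c\|E(y)\|}{\|d\|}\geqslant\frac1{C\varepsilon},\qquad\frac{c\|E(y)\|}{\|d\|^{1/2}}\geqslant\frac1{C\sqrt{T\varepsilon}} .$$

By Lemma 3.1 the first bound tends to infinity, and so does the second if $h$ is finite. Since $\operatorname{dist}(x_T,\Omega^*)\to0$ and $\Omega^*$ is compact, the assertions about closures follow.

For openness, let $(x_k,c_k)$ satisfy (11) and converge to $(x,c)$ with $x$ interior. The corresponding Newton points converge to that of $(x,c)$. By (11), $\nabla h$ is bounded along them, so their limit is interior. Hence (11) holds at $(x,c)$. As $[\underline c,\bar c]$ is compact, the complement of $U_\theta$ is closed in $\operatorname{int}\Omega$. □

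The estimates at $x_T$ used only that $B$ is uniformly bounded and uniformly positive definite. They therefore persist if $\nabla F(x)+I/c$ is replaced by any other matrix with these properties, such as a safeguarded quasi-Newton matrix.

## 4. Solving the proximal subproblem

We begin with polyhedra. For $0<q<1$, put

$$\beta=\frac{1-q}{2-q},\qquad m(q)=\Big\lceil\log_2\frac{3-2q}{1-q}\Big\rceil .$$

Thus $m(q)$ is the least integer $m$ with $\beta(2^m-1)\geqslant1$.

LEMMA 4.1. *Let $\Omega$ be a polyhedron, let $h=h_q$ with $0<q<1$, let A hold, and let $X\subset\operatorname{int}\Omega$ be bounded. There are $c_1\in(0,1]$ and constants $C_m$ such that, for all $x\in X$, $c\in(0,c_1]$ and $m\geqslant1$, the point $z^m$ is interior, $\|z^m-x\|\leqslant1$, and*

$$\|E(z^m)\|\leqslant C_m\|z^m-x\|^{\beta(2^m-1)}. \tag{14}$$

*Proof.* Let $G\geqslant1$ bound $\|F\|$ on $X$. Let $X'$ be a closed ball containing all points within distance 1 of $X$. Take $c$ so small that $cG\leqslant3/4$ and $c\|\nabla F+\nu I\|\leqslant1$ on $X'$. The constants below do not depend on $x$, $c$ or $i$. Put

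$$e_i=\|E(z^i)\|,\qquad\eta_i=e_i^{1-\beta}\|d^i\|^\beta,\qquad\Lambda_i=\operatorname{diag}\big(s_j(z^i)^{q-2}\big).$$

Consider one step with $z^i$ interior and $z^i,z^{i+1}\in X'$. Lemma 2.3 applies to $\nabla E(z^i)$ and gives

$$\|d^i\|\leqslant ce_i,\qquad\|\Lambda_iAd^i\|\leqslant\chi e_i .$$

In particular $\|d^i\|\leqslant\eta_i\leqslant e_i$. Write $s_j=s_j(z^i)$, $\Delta_j=\langle a_j,d^i\rangle$ and $\omega_j=\Delta_j/s_j$. Since $(2-q)(1-\beta)=1$,

$$|\omega_j|=|s_j^{q-2}\Delta_j|^{1-\beta}|\Delta_j|^\beta\leqslant C\eta_i .$$

Suppose that the right side is at most $1/2$. Then $z^{i+1}$ is interior. By the Newton equation and (7),

$$E(z^{i+1})=A^Tr+\rho,\qquad r_j=s_j^{q-1}\zeta(\omega_j),$$

where $\rho$ is the Taylor remainder of $F$. It satisfies $\|\rho\|\leqslant C\|d^i\|^2\leqslant C\eta_i\|d^i\|$.

By (8), $|r_j|\leqslant8|\omega_j|s_j^{q-2}|\Delta_j|$. Since $s_j(z^{i+1})\leqslant\frac32s_j$, this gives both

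$$\|r\|\leqslant C\eta_ie_i\qquad\text{and}\qquad\|\Lambda_{i+1}^{-1}r\|\leqslant C\eta_i\|d^i\| .$$

The first inequality bounds $e_{i+1}$. The second bounds the next step, because Lemma 2.3 at $z^{i+1}$ gives $\|d^{i+1}\|\leqslant\chi\|\Lambda_{i+1}^{-1}r\|+c\|\rho\|$. So there is $C_0$ such that $C_0\eta_i\leqslant1/4$ implies that $z^{i+1}$ is interior and

$$e_{i+1}\leqslant C_0\eta_ie_i,\qquad\|d^{i+1}\|\leqslant C_0\eta_i\|d^i\|,\qquad\eta_{i+1}\leqslant C_0\eta_i^2 .$$

Now $e_0=\|F(x)\|\leqslant G$ and $\eta_0\leqslant c^\beta G$. For small $c$ we therefore have $C_0\eta_0\leqslant1/4$. By induction, $C_0\eta_i\leqslant(C_0\eta_0)^{2^i}$ and $\|d^i\|\leqslant4^{-i}\|d^0\|$. The iterates remain in $X'$ throughout the induction, since

$$\tfrac23\|d^0\|\leqslant\|z^m-x\|\leqslant\tfrac43\|d^0\|\leqslant1,\qquad m\geqslant1 .$$

Finally,

$$e_m\leqslant e_0(C_0\eta_0)^{2^m-1}\leqslant G\big(C_0G^{1-\beta}\|d^0\|^\beta\big)^{2^m-1},$$

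which proves (14). □

THEOREM 4.2. *On a polyhedron, $m(q)$ Newton steps suffice for $h_q$, $0<q<1$. In particular, two steps suffice if $q\leqslant1/2$.*

*Proof.* For $m=m(q)$ the exponent in (14) is at least 1. Take $c_0=\min\{c_1,\sigma/C_m\}$. □

As $q\downarrow0$, we have $\beta\uparrow1/2$. So (14) with $m=1$ shows that the exponent $1/2$ in Theorem 3.3 cannot be lowered.

We turn to general convex sets. A compact convex set which is not a polytope carries no boundary coercive Bregman function in the sense of [6], by a theorem of Pauwels [11]. The kernel below is not finite, and its steps near the boundary are very short. Its purpose is to show that the count of two is attained on every feasible set.

THEOREM 4.3. *On every closed convex set $\Omega\neq R^n$ with nonempty interior, there is a kernel for which two Newton steps suffice. There is no kernel for which one step suffices.*

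*Proof.* The second statement follows from Theorem 3.3 with $f(x)=\frac12\|x-a\|^2$, where $a\notin\Omega$.

For the first, take a self-concordant barrier $b$ for $\Omega$ [10, Theorem 2.5.1 and Section 2.3], after factoring out any lines contained in $\Omega$. It is convex and $C^3$. With $\|v\|_x^2=\langle\nabla^2b(x)v,v\rangle$, it has the following properties for some constant $\vartheta$:

$$|\langle\nabla b(x),v\rangle|\leqslant\vartheta\|v\|_x,\qquad|\nabla^3b(x)[v,v,v]|\leqslant2\|v\|_x^3,$$

$$\|v\|_x<1\ \Rightarrow\ x+v\in\Omega,\qquad x\pm v\in\Omega\ \Rightarrow\ \|v\|_x\leqslant\vartheta .$$

Let $\delta(x)$ be the distance from $x$ to the boundary. The first, second and fourth properties give $\|\nabla^jb(x)\|\leqslant C\delta(x)^{-j}$ for $j=1,2,3$.

Given $x$, choose an affine function $s\geqslant0$ on $\Omega$ with $\|\nabla s\|=1$ and $s(x)=\delta(x)$. The third property gives $|\langle\nabla s,v\rangle|\leqslant s(z)\|v\|_z$ at all interior $z$. Hence $b+\log s$ is convex. At a fixed interior point $\hat x$ we have $s(\hat x)\geqslant\delta(\hat x)$. The tangent inequality at $\hat x$ therefore gives $b(x)+\log\delta(x)\geqslant-C$ on bounded sets.

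Define

$$h(x)=\exp\big(5b(x)+\tfrac12\|x\|^2\big).$$

Then $\nabla^2h\succeq hI$, and on bounded sets

$$h\geqslant\delta^{-5}/C,\qquad\|\nabla\log h\|\leqslant C/\delta,\qquad\|\nabla^3h\|\leqslant Ch\delta^{-3}\leqslant Ch^{8/5}.$$

Since $h$ is convex and tends to infinity at boundary points, it is a kernel.

Let $x$ lie in a bounded set, let $c\leqslant1$, and put $\mu=h(x)+1/c$. Consider the ball about $x$ of radius $\delta(x)/2\geqslant\mu^{-1/5}/C$. On this ball $h\asymp h(x)$. Hence $\|\nabla E^{-1}\|\leqslant C/\mu$ there, and $\nabla E$ has Lipschitz constant at most $C\mu^{8/5}$. We obtain in turn

$$\|d^0\|\leqslant C\mu^{-1},\qquad\|d^1\|\leqslant C\mu^{3/5}\|d^0\|^2\leqslant C\mu^{-2/5}\|d^0\|,$$

$$\|E(z^2)\|\leqslant C\mu^{8/5}\|d^1\|^2\leqslant C\mu^{-1/5}\|d^0\| .$$

As $\mu\geqslant1/c$, for small $c$ the first estimate keeps $z^1$ in the ball, which justifies the second. The second keeps $z^2$ in the ball, which justifies the third, and it also gives $\|z^2-x\|\geqslant\|d^0\|/2$. So (3) holds for all small $c$, uniformly in $x$. □

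## 5. An algorithm without projection and its convergence

If $q\leqslant3/5$, then $7\beta\geqslant2$, so the residual after three steps is quadratic in the step. This is enough to dispense with the projection step of [6] and the correction step of [14].

**Algorithm.**

S0. Choose $q\in(0,3/5]$, $c>0$ and $x^0\in\operatorname{int}\Omega$. Set $h=h_q$ and $k:=0$.

S1. With $x=x^k$, compute $z^3$ by (4). Set $x^{k+1}=z^3$ and $k:=k+1$, and repeat S1.

Each iteration solves three linear systems and never inverts $\nabla h$. Recall that a monotone mapping is *paramonotone* on $\Omega$ if $x,y\in\Omega$ and $\langle F(x)-F(y),x-y\rangle=0$ imply $F(x)=F(y)$.

THEOREM 5.1. *Let $\Omega$ be a polyhedron, let $F$ be paramonotone and satisfy A, and let $\Omega^*\neq\emptyset$. For each $x^0\in\operatorname{int}\Omega$ and $q\in(0,3/5]$ there is $c_0>0$ such that, for every $c\in(0,c_0]$, the algorithm is well defined and $\{x^k\}$ converges to a solution of VIP$(F,\Omega)$.*

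*Proof.* Fix $x^*\in\Omega^*$ and let $R^2=2D_h(x^*,x^0)+\|x^*-x^0\|^2$. Apply Lemma 4.1 to $X=\{x\in\operatorname{int}\Omega:\|x-x^*\|\leqslant R\}$. Take $c\leqslant c_1$ with $cC_3(2R+1)\leqslant1/2$, and put

$$\tilde D(u,x)=cD_h(u,x)+\tfrac12\|u-x\|^2 .$$

Let $x^k\in X$, and let $u\in\Omega^*$ satisfy $\|u-x^*\|\leqslant R$. The three-point identity [2, Lemma 3.1] and (2) give

$$\tilde D(u,x^{k+1})=\tilde D(u,x^k)-\tilde D(x^{k+1},x^k)+c\langle E(x^{k+1})-F(x^{k+1}),x^{k+1}-u\rangle .$$

By Lemma 4.1, $\|x^{k+1}-u\|\leqslant2R+1$ and $\|E(x^{k+1})\|\leqslant C_3\|x^{k+1}-x^k\|^2$. The term containing $E$ is thus at most $\frac12\|x^{k+1}-x^k\|^2\leqslant\tilde D(x^{k+1},x^k)$. Therefore

$$\tilde D(u,x^{k+1})\leqslant\tilde D(u,x^k)-c\langle F(x^{k+1}),x^{k+1}-u\rangle . \tag{15}$$

The last inner product is nonnegative by monotonicity. Taking $u=x^*$, we find by induction that $\frac12\|x^k-x^*\|^2\leqslant\tilde D(x^*,x^0)\leqslant R^2/2$. So all iterates lie in $X$.

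The remainder is the usual argument for paramonotone mappings [1]. Summing (15) shows that any cluster point $\bar x$ satisfies

$$0\leqslant\langle F(x^*),\bar x-x^*\rangle\leqslant\langle F(\bar x),\bar x-x^*\rangle=0 .$$

Hence $F(\bar x)=F(x^*)$, and $\langle F(\bar x),z-\bar x\rangle=\langle F(x^*),z-x^*\rangle\geqslant0$ for all $z\in\Omega$. Thus $\bar x\in\Omega^*$. By (15), $\tilde D(\bar x,x^k)$ is nonincreasing. By (6), it tends to zero along a subsequence. So $x^k\to\bar x$. □

## 6. Exact counts for the classical kernels

In this section, $\Omega$ is a polyhedron and $h=h_q$ with $0<q\leqslant1$. We study (4) near a solution of the following kind.

**N.** At $x^*\in\Omega$ the active set $\mathcal A=\{j:s_j(x^*)=0\}$ is nonempty, and the vectors $a_j$, $j\in\mathcal A$, are linearly independent. For $x$ near $x^*$ we have $F(x)=\sum_{j\in\mathcal A}\lambda_j(x)a_j$, and $\lambda_j^*:=\lambda_j(x^*)>0$.

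This holds at every nondegenerate, strictly complementary vertex solution. On any polyhedron, it also holds for $F\equiv a_1$ and $x^*$ in the relative interior of the facet $s_1=0$.

From now on, $j$ ranges over $\mathcal A$, the matrix $A_*$ has rows $a_j^T$, and $\ell=\max_js_j(x)$. All estimates are uniform in $c\in[\underline c,\bar c]$. We write $E(z^0)=A_*^Tr^0+\rho^0$ with $r^0=\lambda(x)$ and $\rho^0=0$.

LEMMA 6.1. *Under A and N there is a ball $V$ about $x^*$ with the following property. Let $x,z^i\in V\cap\operatorname{int}\Omega$ and $E(z^i)=A_*^Tr^i+\rho^i$. Put $W_i=\operatorname{diag}(s_j(z^i)^{2-q})$ and $\omega_j^i=\langle a_j,d^i\rangle/s_j(z^i)$. Then there is a vector $\pi^i$ with*

$$\omega_j^i=s_j(z^i)^{1-q}(\pi_j^i-r_j^i),\qquad\|\pi^i\|+\|d^i\|\leqslant C\big(\|W_ir^i\|+\|\rho^i\|\big). \tag{16}$$

*If also $z^{i+1}\in V\cap\operatorname{int}\Omega$, then $E(z^{i+1})=A_*^Tr^{i+1}+\rho^{i+1}$ with*

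$$r_j^{i+1}=s_j(z^i)^{q-1}\zeta(\omega_j^i),\qquad\|\rho^{i+1}\|\leqslant C\|d^i\|^2. \tag{17}$$

*Proof.* Choose a closed ball $V$ on which the inactive slacks are positive. Write $\nabla E(z^i)=M+A_*^TW_i^{-1}A_*$. As a function of $z^i\in V$, the matrix $M$ is bounded and Lipschitz continuous, and $\langle Mv,v\rangle\geqslant\|v\|^2/\bar c$.

Put $\pi^i=r^i+W_i^{-1}A_*d^i$. This gives the identity in (16), and the Newton equation becomes $Md^i=-A_*^T\pi^i-\rho^i$. Eliminating $d^i$, we get

$$(W_i+A_*M^{-1}A_*^T)\pi^i=W_ir^i-A_*M^{-1}\rho^i .$$

The matrix on the left is uniformly positive definite, since $A_*$ has full row rank. This bounds $\pi^i$ and then $d^i$. Formula (17) follows from (7) and Taylor's theorem. □

THEOREM 6.2. *Let A and N hold, fix $\sigma>0$, and let $x\to x^*$ in $\operatorname{int}\Omega$.*

1. *If $q<1$, then for each fixed $i\geqslant1$,*
$$\|z^i-x\|\asymp\ell^{2-q},\qquad\|E(z^i)\|\asymp\ell^{(1-q)(2^i-1)} .$$
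*Hence no $z^i$ with $i<m(q)$ satisfies (3) when $x$ is near $x^*$.*
2. *If $q=1$ and some $\lambda_j^*>1$, then $z^1\notin\Omega$ when $x$ is near $x^*$.*
3. *If $q=1$ and all $\lambda_j^*<1$, then the least $i$ for which $z^i$ satisfies (3) is $\log_2\log(1/\ell)+O(1)$.*

*Proof.* 1. Put $\kappa=\ell^{1-q}$ and choose $j_0$ with $s_{j_0}(x)=\ell$. We show by induction on $i\geqslant0$ that $z^i\to x^*$, that $s_j(z^i)/s_j(x)\to1$, and that

$$\|r^i\|\asymp|r^i_{j_0}|\asymp\kappa^{2^i-1},\qquad\|\rho^i\|=O(\ell\kappa^{2^i}).$$

This holds for $i=0$ by N. If it holds for $i$, then (16) gives $\|\pi^i\|+\|d^i\|=O(\ell\kappa^{2^i})$ and $\omega^i\to0$. So $z^{i+1}$ is interior, tends to $x^*$, and has the required slacks. By (8) and (17),

$$|r_j^{i+1}|\asymp s_j(x)^{1-q}(r_j^i-\pi_j^i)^2 .$$

This is $O(\kappa^{2^{i+1}-1})$ for every $j$, and has exactly this order for $j_0$. Also $\|\rho^{i+1}\|=O(\ell^2\kappa^{2^{i+1}})$, which completes the induction.

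Linear independence now gives $\|E(z^i)\|\asymp\kappa^{2^i-1}$. By (16), $|\langle a_{j_0},d^0\rangle|\asymp\ell\kappa$, so $\|d^0\|\asymp\ell\kappa$. The later steps are $o(\ell\kappa)$. Thus $\|z^i-x\|\asymp\ell^{2-q}$.

2. By (16), $\omega_j^0\to-\lambda_j^*<-1$ for the index in question, so $s_j(z^1)<0$.

3. Let $Q(t)=\zeta(-t)=t+\log(1-t)$. We have $Q(t)<0$ for $0<t<1$, and $t<Q(t)<0$ for $t<0$. Hence the iterates $Q^i(\lambda_j^*)$ are nonzero and tend to zero.

By (16), (17) and induction, the following holds for each fixed $i$ as $x\to x^*$. The point $z^i$ is interior, and

$$r_j^i\to Q^i(\lambda_j^*),\qquad s_j(z^i)=O(\ell),\qquad\|d^i\|=O(\ell),\qquad\|\rho^i\|=O(\ell^2).$$

Put $t_i=\|r^i\|_\infty$ and fix $i_0$ with $\max_j|Q^{i_0}(\lambda_j^*)|<1/64$. We claim that, for $x$ near $x^*$ and all $i\geqslant i_0$, we have $z^i\in V\cap\operatorname{int}\Omega$ and

$$t_i\leqslant2^{i_0-i}/64,\qquad\|\rho^i\|\leqslant\ell t_i,\qquad s_j(z^i)\leqslant2s_j(z^{i_0}).$$

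This holds for $i_0$. Suppose it holds up to $i$. Then (16) gives $\|\pi^i\|+\|d^i\|\leqslant C\ell t_i$, with $C$ independent of $i$. For small $\ell$, it follows that $t_i/2\leqslant\|\omega^i\|_\infty\leqslant2t_i$. The steps so far have total length $O(\ell)$, so $z^{i+1}\in V\cap\operatorname{int}\Omega$. The bound on the slacks persists because $\prod_{k=i_0}^i(1+2t_k)\leqslant e^{1/16}<2$. By (8) and (17),

$$t_i^2/32\leqslant t_{i+1}\leqslant32t_i^2\leqslant t_i/2,\qquad\|\rho^{i+1}\|\leqslant C\ell^2t_i^2\leqslant\ell t_{i+1}.$$

This proves the claim. Since $t_0,\dots,t_{i_0}$ are bounded away from zero, it also shows that $\log(1/t_i)\asymp2^i$ for $i\geqslant i_0$.

Uniformly in $i$, we now have $\|E(z^i)\|\asymp t_i$ and $\|z^i-x\|=O(\ell)$. So (3) fails as long as $t_i>C\ell$. Conversely, comparing (2) with $E(z^i)=A_*^Tr^i+\rho^i$ gives

$$\log\frac{s_j(z^i)}{s_j(x)}=r_j^i-\lambda_j^*+o(1),$$

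again uniformly in $i$. Once $t_i\leqslant\frac12\min_j\lambda_j^*$, the largest slack of $x$ has decreased by a fixed fraction, so $\|z^i-x\|\asymp\ell$. Hence (3) holds as soon as $t_i<\ell/C$. Both thresholds are crossed at $i=\log_2\log(1/\ell)+O(1)$. □

A run of Han's algorithm never increases its distance to $x^*$. So Theorem 6.2 applies at every iteration of every run that starts close enough to $x^*$. Table 1 combines it with Theorem 4.2.

*Table 1. Least number of Newton steps that suffice for $h_q$ on a polyhedron*

| $q$ | $(0,\frac12]$ | $(\frac12,\frac56]$ | $(\frac56,\frac{13}{14}]$ | any $q<1$ | $1$ (entropy) |
|---|---|---|---|---|---|
| Steps | 2 | 3 | 4 | $m(q)$ | no fixed number |

## 7. Conclusions

We have shown that the single-step result of [6] cannot be extended to any constrained feasible set by a choice of kernel or tolerance. Two steps are attainable on every closed convex set with nonempty interior, and with an explicit Bregman function on every polyhedron. For the entropy, which is the kernel used in the experiments of [6], no fixed number of steps suffices.

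The results concern a fixed kernel and undamped Newton steps started at $x^k$, and the lower bounds require $c_k$ to lie in a compact subset of $(0,\infty)$, as in [6]. For a general kernel, Theorem 3.3 gives an open set of bad points, but it does not say that every run visits that set. It is proved for gradient mappings, which is enough for a lower bound over monotone problems. We do not know whether it holds for each individual smooth monotone mapping that is nonzero at a solution.

The obstruction lies in the test (3). If $L$ is a local Lipschitz constant of $\nabla F$, the Newton equation still gives

$$\langle F(z^1),x-z^1\rangle\geqslant\frac1c\|d^0\|^2-\frac L2\|d^0\|^3 .$$

So our lower bounds do not exclude methods that take one Newton step and accept it by a different test.
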